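# Optimal state retrieval for detailed balanced channels with positive spectrum: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surace and Scandi define the optimal retrieval of a channel by maximising a determinant under five physical principles. Their theorem states that, for a channel with positive spectrum that is detailed balanced with respect to a full-rank prior, the optimal retrieval is the identity. We give a short, self-contained proof that covers finite-dimensional classical and quantum systems at once. It includes uniqueness, which holds exactly when the spectrum is strictly positive. The proof applies one similarity transformation twice, and it needs neither the classification of volume-preserving channels nor convex optimisation. We also prove that a reversion rule that is affine, involutive and the same in both directions of a full-rank transition is compatible with the five principles only if it is the Bayes (or Petz) rule.

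## 1 Introduction

A dissipative evolution has no physical inverse, so one has to decide what reversing it should mean. The usual answer is Bayes' rule for classical systems and the Petz map for quantum ones [2, 3]. Surace and Scandi [1] instead describe a whole family of *state retrieval* maps $\tilde\Phi$ for a channel $\Phi$ and a prior $\pi$, and they call optimal the one that maximises $\det\tilde\Phi\Phi$. Their theorem [1, Sec. 4.3] says that if $\Phi$ has positive spectrum and is detailed balanced with respect to $\pi$, then the optimal retrieval is the identity. Throughout, systems are finite-dimensional and priors have full rank.

The justification given in [1] is that every other channel shrinks volumes. Read as the standard bound $|\det\tilde\Phi|\le 1$, this shows that the identity is *a* maximiser. It does not show that it is *the* maximiser, because all unitary channels preserve volume. The literature offers two ways to finish the argument.

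The first is the theorem of Wolf and Cirac that a quantum channel of determinant one is unitary [4, Thm. 2]. Their proof uses Diophantine approximation of the eigenvalues, a limit of powers of the channel, and Wigner's theorem. A further argument must then exclude the non-trivial unitaries. The second is the convex optimisation used for classical maps in [1, Sec. 3]. There one symmetrises $\tilde\Phi\Phi$, shows that the feasible set is convex, and appeals to the strict concavity of $\log\det$.

We show that neither is needed. The symmetrisation and the bound on the eigenvalues of a channel already imply the whole theorem, and we prove both in Sec. 2. The proof of the theorem is in Sec. 3.2. The remaining results are additions on which that proof does not depend: an operator inequality (Sec. 3.3), and a proof of the conjecture of [1] on linear involutive reversions (Sec. 4).

### 1.1 Rationale

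Let $\mathbb J_\pi$ denote multiplication by the prior. Detailed balance and non-negativity of the spectrum, imposed on the forth-and-back map, together say that $(\tilde\Phi\Phi)\,\mathbb J_\pi$ is positive semidefinite. The idea of the proof is to move the bracket:

$$
(\tilde\Phi\,\Phi)\,\mathbb J_\pi=\tilde\Phi\,(\Phi\,\mathbb J_\pi).
$$

If $\Phi$ is detailed balanced with strictly positive spectrum, then $\Phi\,\mathbb J_\pi$ is positive definite and can take the place of $\mathbb J_\pi$. The condition on the composite map thus becomes a condition on $\tilde\Phi$ alone, which makes $\tilde\Phi$ diagonalisable with eigenvalues in $[0,1]$. The only such map of determinant one is the identity.

The ingredients are standard, and the operator $\Phi\,\mathbb J_\pi$ already appears in [1] as a parametrisation of $\Phi$. Our contribution to the proof is to use that operator as the weight in a second symmetrisation.

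## 2 State retrieval maps

### 2.1 Setting and requirements

For a classical system let $V=\mathbb C^d$. States are probability vectors, channels are left stochastic matrices, $\mathbb 1$ is the all-ones vector, $\operatorname{Tr}$ is the sum of the entries, and $\mathbb J_\pi=\operatorname{diag}(\pi)$.

For a quantum system let $V$ be the space of complex $d\times d$ matrices with the Hilbert–Schmidt product. States are density matrices, channels are completely positive trace preserving maps, $\mathbb 1$ is the identity matrix, and $\mathbb J_\pi(X)=\sqrt\pi X\sqrt\pi$.

Adjoints, spectra and determinants of maps refer to their action on $V$, and $\mathbb I$ is the identity map. We write $T\ge0$ (or $T>0$) when $T$ is a Hermitian positive semidefinite (or definite) operator on $V$. In both settings, for every full-rank $\pi$ and every channel $\Phi$,

$$
\mathbb J_\pi>0,\qquad \mathbb J_\pi(\mathbb 1)=\pi,\qquad \Phi^\dagger(\mathbb 1)=\mathbb 1. \tag{1}
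$$

Following [1], $\tilde\Phi$ is a *state retrieval* for $\Phi$ and $\pi$ when:

1. $\tilde\Phi$ is a channel;
2. $\tilde\Phi=\Phi^{-1}$ if $\Phi$ is reversible, meaning that it has a stochastic inverse (classical case) or is unitary (quantum case);
3. $\tilde\Phi\Phi(\pi)=\pi$;
4. $\tilde\Phi\Phi$ is detailed balanced, that is, $(\tilde\Phi\Phi)\,\mathbb J_\pi=\mathbb J_\pi(\tilde\Phi\Phi)^\dagger$;
5. the spectrum of $\tilde\Phi\Phi$ lies in $[0,\infty)$.

A state retrieval is *optimal* if it maximises $\det\tilde\Phi\Phi$ among all state retrievals.

### 2.2 Two elementary facts

**(A)** *Let $G>0$ and let $T$ be an operator on the same space. Then $TG\ge0$ if and only if $TG=GT^\dagger$ and $T$ has non-negative spectrum. In that case $T$ is diagonalisable.*

*Proof.* Consider

$$
S:=G^{-1/2}\,T\,G^{1/2}=G^{-1/2}\,(TG)\,G^{-1/2}. \tag{2}
$$

By the first expression, $S$ is similar to $T$. By the second, $S$ is Hermitian exactly when $TG=GT^\dagger$, and $S\ge0$ exactly when $TG\ge0$. The claim now follows from the spectral theorem for $S$. ∎

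**(B)** *Every eigenvalue $\mu$ of a channel $\Psi$ satisfies $|\mu|\le1$.*

*Proof.* An eigenvector $X$ is a linear combination of states, and every power of $\Psi$ maps the bounded set of states into itself. Hence $\Psi^n(X)=\mu^nX$ is bounded in $n$. ∎

Fact (A) is textbook linear algebra [5, Sec. 7.6]. For $G=\mathbb J_\pi$ it is the usual symmetrisation of a reversible Markov chain, also used in [1, Sec. 3]. Fact (B) is the standard reason for the bound $|\det\Psi|\le1$ [4].

## 3 Optimal state retrieval

### 3.1 A case study

An example shows why volume alone cannot select the identity. Take a qubit, the prior $\pi=\mathbb 1/2$ and the channel

$$
\Phi(\rho)=\tfrac12\rho+\tfrac14\sigma_x\rho\sigma_x+\tfrac18\sigma_y\rho\sigma_y+\tfrac18\sigma_z\rho\sigma_z .
$$

It acts on Bloch vectors as $\operatorname{diag}(\frac12,\frac14,\frac14)$, so it is detailed balanced and has strictly positive spectrum.

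Let $\tilde\Phi$ be the rotation by an angle $\theta$ about the $z$ axis. It satisfies principles 1–3, and $\det\tilde\Phi\Phi=\det\Phi$. On the $xy$ plane, $\tilde\Phi\Phi$ acts as

$$
\frac14\begin{pmatrix}2\cos\theta&-\sin\theta\\ 2\sin\theta&\cos\theta\end{pmatrix},
\qquad\text{with eigenvalues}\quad \frac{3\cos\theta\pm\sqrt{9\cos^2\theta-8}}{8}.
$$

A small non-zero rotation violates only principle 4, and a half turn violates only principle 5. Any proof of uniqueness must therefore apply both principles to the competing maps.

### 3.2 The general case

**Theorem** (Surace and Scandi). *Let $\pi$ have full rank, and let $\Phi$ be a classical or quantum channel with $\Phi\,\mathbb J_\pi=\mathbb J_\pi\Phi^\dagger$ and non-negative spectrum. Then $\mathbb I$ is an optimal state retrieval. If the spectrum is strictly positive, it is the only one.*

*Proof.* We first check that $\mathbb I$ is a state retrieval. Principle 1 is clear, and principles 4 and 5 are the hypotheses. Principle 3 follows by applying $\Phi\,\mathbb J_\pi=\mathbb J_\pi\Phi^\dagger$ to $\mathbb 1$ and using Eq. (1). For principle 2, suppose that $\Phi$ is reversible. Then (B), applied to $\Phi$ and $\Phi^{-1}$, forces the non-negative eigenvalues of $\Phi$ to equal one. Since $\Phi$ is diagonalisable by (A), we get $\Phi^{-1}=\mathbb I$.

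If $\Phi$ has a zero eigenvalue, then $\det\tilde\Phi\Phi$ always vanishes and we are done. Otherwise $\Lambda:=\Phi\,\mathbb J_\pi$ is invertible, so $\Lambda>0$ by (A). For any state retrieval $\tilde\Phi$, principles 4 and 5 and (A) give

$$
\tilde\Phi\,\Lambda=(\tilde\Phi\Phi)\,\mathbb J_\pi\ge0. \tag{3}
$$

By (A) again, now with $G=\Lambda$, the map $\tilde\Phi$ is diagonalisable with eigenvalues $\mu_i\ge0$. By (B), $\mu_i\le1$. Therefore

$$
\det\tilde\Phi\Phi=\Big(\prod_i\mu_i\Big)\det\Phi\le\det\Phi ,
$$

with equality only if every $\mu_i$ equals one, that is, only if $\tilde\Phi=\mathbb I$. ∎

Strict positivity is necessary for uniqueness. If $\Phi$ has a zero eigenvalue, every state retrieval is optimal. The channel $\Phi\ne\mathbb I$ is then one of them, since $\Phi^2(\pi)=\pi$ and $\Phi^2\,\mathbb J_\pi=\Phi\,\mathbb J_\pi\Phi^\dagger\ge0$.

### 3.3 Quality of the retrieval

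The same argument gives a comparison that remains informative when the determinant vanishes.

**Corollary.** *Under the hypotheses of the theorem, with zero eigenvalues allowed, every state retrieval satisfies*

$$
0\le\tilde\Phi\Phi\,\mathbb J_\pi\le\Phi\,\mathbb J_\pi . \tag{4}
$$

*Proof.* By (A), both $\Lambda=\Phi\,\mathbb J_\pi$ and $\tilde\Phi\Lambda$ are positive semidefinite. Both vanish on $\ker\Lambda$, so it suffices to compare them on its orthogonal complement $W$, the range of $\Lambda$. Since $\tilde\Phi\Lambda=\Lambda\tilde\Phi^\dagger$, the map $\tilde\Phi$ preserves $W$. On $W$ we have $\Lambda>0$, and by Eq. (2) the Hermitian operator $\Lambda^{-1/2}(\tilde\Phi\Lambda)\Lambda^{-1/2}$ is similar to $\tilde\Phi|_W$. By (B) it is at most the identity, which gives $\tilde\Phi\Lambda\le\Lambda$. ∎

Classically, the diagonal entries of Eq. (4) give $(\tilde\Phi\Phi)_{ii}\le\Phi_{ii}$. So no state retrieval raises the probability of recovering any microstate. For a quantum system with $\pi=\mathbb 1/d$, evaluating Eq. (4) on $|\psi\rangle\langle\psi|$ shows that no state retrieval raises the fidelity of any pure input $\psi$.

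A related result is due to Karimipour, Benatti and Floreanini [6, Thm. 3]. They show that no channel raises the *average* fidelity of a qubit channel whose Bloch matrix is symmetric and positive.

## 4 Bayes reversion from linear involutivity

Surace and Scandi also asked whether involutivity selects Bayes' rule among the state retrievals [1, Sec. 5]. A different set of axioms was proposed by Parzygnat and Buscemi [7]. Surace, Li and Buscemi [8] proved that those axioms characterise the Petz map on full matrix algebras. Their result uses sequential and parallel composition, whereas the question in [1] concerns a single transition.

Fix full-rank states $\pi$ and $\sigma$, and let $\mathcal C$ be the convex set of channels with $\Phi(\pi)=\sigma$. No detailed balance is assumed for $\Phi$ in this section. As in [1], we describe a reversion rule by a map $\mathcal R:\mathcal C\to\mathcal C$, through

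$$
\tilde\Phi=\mathbb J_\pi\,\mathcal R(\Phi)^\dagger\,\mathbb J_\sigma^{-1}. \tag{5}
$$

The choice $\mathcal R=\mathrm{id}$ gives Bayes' rule, or the Petz map.

The conjecture in [1] concerns classical rules that are linear in the vertex coefficients of the polytope $\mathcal C$ and are the same for both directions of the transition. Such a rule gives an affine $\mathcal R$, and involutivity becomes $\mathcal R^2=\mathrm{id}$. The following statement therefore proves the conjecture and its quantum analogue.

**Observation.** *Let $\mathcal R:\mathcal C\to\mathcal C$ be affine with $\mathcal R^2=\mathrm{id}$. If Eq. (5) gives a state retrieval for every $\Phi\in\mathcal C$, then $\mathcal R=\mathrm{id}$.*

*Proof.* Write $\operatorname{tr}$ for the trace of an operator on $V$, and define

$$
\langle A,B\rangle:=\operatorname{Re}\operatorname{tr}\big[\mathbb J_\pi A^\dagger\,\mathbb J_\sigma^{-1}B\big].
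$$

This is a real scalar product, because $\mathbb J_\pi,\mathbb J_\sigma>0$. By principles 3 and 5, $\langle\mathcal R(\Phi),\Phi\rangle=\operatorname{tr}[\tilde\Phi\Phi]\ge1$.

Let $E\in\mathcal C$ be the channel $E(X)=\operatorname{Tr}[X]\,\sigma$. For every $\Phi\in\mathcal C$, Eq. (1) shows that $\mathbb J_\pi\Phi^\dagger\mathbb J_\sigma^{-1}E$ is the map $X\mapsto\operatorname{Tr}[X]\,\pi$, so $\langle\Phi,E\rangle=1$. Hence

$$
\langle\mathcal R(\Phi)-E,\;\Phi-E\rangle=\langle\mathcal R(\Phi),\Phi\rangle-1\ge0. \tag{6}
$$

Let $\mathcal T$ be the real span of $\mathcal C-E$. The channel $E$ has strictly positive entries or, in the quantum case, the positive definite Choi matrix $\mathbb 1\otimes\sigma$. The other constraints defining $\mathcal C$ are affine, so $E+D\in\mathcal C$ for all sufficiently small $D\in\mathcal T$.

Since $\mathcal R$ is affine, we can write $\mathcal R(E+D)=E+D_0+L(D)$, with $D_0\in\mathcal T$ and $L:\mathcal T\to\mathcal T$ linear. Eq. (6) then reads $\langle D_0+L(D),D\rangle\ge0$ for small $D$. Taking $D=-\varepsilon D_0$, dividing by $\varepsilon$ and letting $\varepsilon\to0^+$ gives $D_0=0$. It follows that $L^2=\mathrm{id}$ and, by scaling, that $\langle L(D),D\rangle\ge0$ on all of $\mathcal T$.

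Finally, for any $D\in\mathcal T$, the vector $N:=D-L(D)$ satisfies $L(N)=-N$. Thus $-\langle N,N\rangle\ge0$, so $N=0$ and $L=\mathrm{id}$. ∎

## 5 Conclusions

If a channel is detailed balanced with respect to a full-rank prior and has strictly positive spectrum, each of its state retrievals is diagonalisable with eigenvalues in $[0,1]$. This one fact gives both the optimality and the uniqueness of the identity, and it follows from applying the standard symmetrisation a second time. The same step yields the operator inequality (4), which also covers zero eigenvalues.

For a fixed full-rank transition, we also showed that Bayes' rule, or the Petz map, is the only retrieval rule given by an affine involution $\mathcal R$. That argument relies on affinity, and we make no claim about non-linear rules.

## References

[1] J. Surace and M. Scandi, *State retrieval beyond Bayes' retrodiction*, Quantum **7**, 990 (2023), arXiv:2201.09899.

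[2] D. Petz, *Sufficiency of channels over von Neumann algebras*, Quart. J. Math. **39**, 97 (1988).

[3] F. Buscemi and V. Scarani, *Fluctuation theorems from Bayesian retrodiction*, Phys. Rev. E **103**, 052111 (2021).

[4] M. M. Wolf and J. I. Cirac, *Dividing quantum channels*, Commun. Math. Phys. **279**, 147 (2008). Theorem numbering as in arXiv:math-ph/0611057.

[5] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press (2013).

[6] V. Karimipour, F. Benatti and R. Floreanini, *Quasi inversion of qubit channels*, arXiv:1909.06118 (2019).

[7] A. J. Parzygnat and F. Buscemi, *Axioms for retrodiction: achieving time-reversal symmetry with a prior*, Quantum **7**, 1013 (2023), arXiv:2210.13531.

[8] J. Surace, C. Li and F. Buscemi, *Inevitability of the Petz transpose map*, arXiv:2610.40158 (2026).
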